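# Multiobjective robust regret beyond the ideal point: Scenarios versus convex subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiobjective robust regret compares a decision with the ideal point of each scenario. For objectives that are affine in the uncertain parameter, the vertices of a polytopal uncertainty set then suffice. We ask what takes the place of the vertices when the comparison is with the entire non-dominated set. Specifically, we count the convex subproblems, fixed before the instance is known, whose largest optimal value gives the worst-case regret of a given decision up to $\varepsilon$. For a fixed polytope or ellipsoid and a fixed number $m\ge2$ of objectives, we determine this number up to a factor $O(\log^2(1/\varepsilon))$. For a polytope of dimension at least $m-1$, treating scenarios individually requires $\Theta(\varepsilon^{-(m-1)})$ subproblems, whereas the optimal exponent is $\max\{m-2,1/2\}$. It is attained by coupling $m$ scenarios through one small semidefinite constraint. For two objectives and an ellipsoid of dimension $d\ge2$, the optimal exponent is $(d-1)/2$, the rate known for the ideal point. The lower bounds for $m\ge3$ use the arithmetic of $\mathbb Z[\sqrt2]$.

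**Keywords:** Multiobjective optimization; Robust optimization; Set-valued regret; Highly robust efficiency; Semidefinite programming

## 1. Introduction

### 1.1. Motivation

Groetzner and Werner (2022) extend robust regret to several objectives by comparing a decision with the ideal point of each scenario. Their computations rest on a vertex property (their Proposition 3.7): under linear uncertainty, the worst case over a polytope occurs at a vertex. A convex body in $\mathbb R^d$ is then approximated by a polytope with $O(\varepsilon^{-(d-1)/2})$ vertices, cf. Bronstein (2008). In both cases, the regret is the largest value in a list of subproblems which is drawn up from the uncertainty set alone.

The ideal point is usually unattainable, even with hindsight. It therefore does not tell whether some alternative would have been better in all objectives at once. For this, one has to compare with the non-dominated set, an option which Groetzner and Werner mention but do not analyze. The vertex property then fails, see Section 6. This raises the question: *what replaces the list of vertices, and how long must the new list be?*

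The obvious replacement is a finer list of scenarios. We show that this is often not optimal. For affine uncertainty, our contributions are as follows.

- We introduce convex subproblems in which the scenario depends on the scalarization weight. For polytopes and ellipsoids in $\mathbb R^d$ and $2\le m\le d+1$, they improve on every fixed list of scenarios by a power of $1/\varepsilon$.
- For these sets and all $m\ge2$, we find the optimal exponent among all fixed lists of convex subproblems in the sense of Definition 2.1.
- For polytopes with $m=2$, or with $m=3$ and $d\ge2$, no deterministic method which accesses the feasible set through adaptively chosen convex subproblems has a better exponent.

Throughout, we consider the evaluation of the regret of a given decision, not its minimization.

### 1.2. Problem formulation

Let $X\subset\mathbb R^n$ be compact and let $U\subset\mathbb R^d$ be a convex body, i.e. compact and convex with non-empty interior. Let $f:X\times U\to\mathbb R^m$ be continuous and affine in $u$. For each $u\in U$, the objectives $f(\cdot,u)$ are to be minimized over $X$, and $Y^N_{f(\cdot,u)}$ denotes the non-dominated set. After scaling $f$, we assume that all functions $f_i(x,\cdot)-f_i(y,\cdot)$ are 1-Lipschitz in the Euclidean norm $|\cdot|$. An instance is *convex* if $X$ and all $f_i(\cdot,u)$ are convex.

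The ideal point regret is
$$R_i(x,U)=\max_{u\in U}\max_{y\in X}\ f_i(x,u)-f_i(y,u),\qquad i=1,\dots,m.$$

We write $\mathbf 1$ for the all-ones vector and $\Lambda=\{\lambda\in\mathbb R^m_\ge\mid\mathbf 1^\top\lambda=1\}$ for the set of weights. Constants hidden in $O$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $m$ and the uncertainty set.

Section 2 states the main theorem. Section 3 provides the structural tools, and Section 4 contains the proof. Related work is discussed in Section 5, followed by an example and an outlook.

## 2. Regret with respect to the non-dominated set

### 2.1. The regret set

Replacing the ideal point by the non-dominated set yields the *regret set*
$$\mathcal R(x,U):=\bigcup_{u\in U}\big(f(x,u)-Y^N_{f(\cdot,u)}\big)-\mathbb R^m_\ge .$$
Its componentwise maximum is $R(x,U)$. As $X$ is compact, every image point lies above a non-dominated one. The set $\mathcal R(x,U)$ is thus described by the values
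$$Q_\alpha(x,U):=\max\{t\mid\alpha+t\mathbf 1\in\mathcal R(x,U)\}=\max_{u\in U}\max_{y\in X}\min_i\big(f_i(x,u)-f_i(y,u)-\alpha_i\big)$$
for $\alpha\in\mathbb R^m$. In particular, $Q_0(x,U)$ is the largest amount by which all objectives could have been improved simultaneously. It vanishes exactly if $x$ is weakly efficient in every scenario.

### 2.2. Decomposition into convex subproblems

Let $\mathcal A$ be the convex set of affine maps $a:\mathbb R^d\to\mathbb R^m$ with $|\nabla a_i|\le1$ for all $i$, and put
$$v_U(a):=\max_{u\in U}\min_i a_i(u).$$
With $a^y:=f(x,\cdot)-f(y,\cdot)-\alpha\in\mathcal A$, we have $Q_\alpha(x,U)=\max_{y\in X}v_U(a^y)$. The difficulty is that $v_U$ is not concave.

**Definition 2.1.** An *$\varepsilon$-decomposition* for $U$ is a list of concave functions $\varphi_1,\dots,\varphi_N:\mathcal A\to\mathbb R\cup\{-\infty\}$ with
$$v_U(a)-\varepsilon\le\max_j\varphi_j(a)\le v_U(a)\qquad\text{for all }a\in\mathcal A.$$
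Its minimal length is denoted by $N_m(U,\varepsilon)$. If only *scenario functions* $a\mapsto\min_i a_i(z)$ with $z\in U$ are allowed, the minimal length is denoted by $N^{\rm sc}_m(U,\varepsilon)$.

Given such a list, the largest of the values $\sup_{y\in X}\varphi_j(a^y)$ approximates $Q_\alpha(x,U)$ up to $\varepsilon$, for all $X$, $f$, $x$ and $\alpha$. Using scenario functions amounts to replacing $U$ by a finite subset. All functions constructed below are monotone in $a|_U$, so that their subproblems are convex for every convex instance. The lower bounds do not require monotonicity.

For integers $k\ge0$, define
$$\omega_U(k):=\begin{cases}k,&k<d,\ U\text{ a polytope},\\ (d-1+k)/2,&k<d,\ U\text{ an ellipsoid},\\ d,&k\ge d.\end{cases}$$

**Theorem 2.2** (Optimal number of subproblems)**.** *Let $m\ge2$, and let $U\subset\mathbb R^d$ be a polytope of dimension $d\ge1$ or an ellipsoid of dimension $d\ge2$. Put $\theta:=\max\{\omega_U(m-2),1/2\}$. Then, for $0<\varepsilon\le1/2$,*
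$$N^{\rm sc}_m(U,\varepsilon)\asymp\varepsilon^{-\omega_U(m-1)}\qquad\text{and}\qquad\varepsilon^{-\theta}\lesssim N_m(U,\varepsilon)\lesssim\varepsilon^{-\theta}\log^2(1/\varepsilon).$$

For $m\ge3$, admitting general convex subproblems therefore changes the exponent exactly as removing one objective does. Table 1 lists the cases.

**Table 1.** Optimal exponents of $1/\varepsilon$.

| Uncertainty set | Objectives | Scenarios | Convex subproblems |
|---|---|---|---|
| polytope | $m=2$ | $1$ | $1/2$ |
| polytope | $3\le m\le d+1$ | $m-1$ | $m-2$ |
| ellipsoid | $2\le m\le d$ | $(d+m-2)/2$ | $(d+m-3)/2$ |
| ellipsoid | $m=d+1$ | $d$ | $d-1$ |
| both | $m\ge d+2$ | $d$ | $d$ |

**Remark 2.3.** As $v_U$ is positively homogeneous, replacing the bound on $|\nabla a_i|$ by another constant only rescales $\varepsilon$. An invertible affine transformation of $U$ likewise affects $\varepsilon$ by at most a constant factor. We use both facts freely. It also suffices to consider small $\varepsilon$ and, in upper bounds, to achieve an error $O(\varepsilon)$.

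## 3. Problem properties

### 3.1. Location of the worst case

**Lemma 3.1** (Active objectives)**.** *Let $K$ be a compact convex set of dimension $j\ge1$, and let $a$ be affine. If $\min_i a_i$ has no maximizer over $K$ on the relative boundary of $K$, then it has a maximizer at which at least $j+1$ components attain the minimum. In particular, $j\le m-1$.*

**Proof.** Let $u^*$ be an extreme point of the set of maximizers, and let $I$ be the set of components attaining the minimum there. If $|I|\le j$, there is a direction $h\ne0$ parallel to $K$ for which the numbers $\langle\nabla a_i,h\rangle$, $i\in I$, coincide. Then $t\mapsto\min_i a_i(u^*+th)$ is affine near $0$. By maximality it is constant there, contradicting the extremality of $u^*$. □

Applying the lemma to faces of decreasing dimension gives what remains of the vertex property.

**Corollary 3.2** (Polytopal uncertainty)**.** *For a polytope $U$, the maxima defining $v_U(a)$ and $Q_\alpha(x,U)$ are attained on faces of dimension at most $m-1$.*

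### 3.2. Scenarios which depend on the weight

By the minimax theorem,
$$v_U(a)=\min_{\lambda\in\Lambda}\max_{u\in U}\lambda^\top a(u).\tag{1}$$
Hence every continuous *rule* $\sigma:\Lambda\to U$ defines a concave and monotone function
$$\varphi_\sigma(a):=\min_{\lambda\in\Lambda}\lambda^\top a(\sigma(\lambda))\le v_U(a).$$
Constant rules give the scenario functions. An affine rule $\sigma(\lambda)=\sum_j\lambda_ju_j$ is determined by one scenario $u_j\in U$ per objective. For such a rule, we put
$$\psi_\sigma(a):=\sup\Big\{t\ \Big|\ \exists H\succeq0:\ t+H_{ij}\le\tfrac12\big(a_i(u_j)+a_j(u_i)\big)\ \ \forall i,j\Big\}.\tag{2}$$
For a convex instance, maximizing $\psi_\sigma(a^y)$ over $y\in X$ is a convex program in $(y,t,H)$ with one $m\times m$ semidefinite constraint.

**Lemma 3.3** (Semidefinite subproblems)**.** *Let $\sigma$ be an affine rule.*

1. *$\psi_\sigma$ is concave and monotone, satisfies $\psi_\sigma(a+t\mathbf 1)=\psi_\sigma(a)+t$, and is 1-Lipschitz in the norm $\max_{u\in U}\|a(u)\|_\infty$.*
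2. *$\psi_\sigma\le\varphi_\sigma\le v_U$, and $\psi_\sigma=\varphi_\sigma$ for constant rules.*
3. *If $\lambda^\top a(\sigma(\lambda))\ge t$ for all $\lambda\in\mathbb R^m$ with $\mathbf 1^\top\lambda=1$, then $\psi_\sigma(a)\ge t$.*

**Proof.** The first statement is immediate from (2). Let $G$ be the matrix of right hand sides in (2). For $\mathbf 1^\top\lambda=1$ we have $\lambda^\top G\lambda=\lambda^\top a(\sigma(\lambda))$. Multiplying the constraints by $\lambda_i\lambda_j\ge0$ and summing gives $\psi_\sigma\le\varphi_\sigma$. For constant rules, $H=0$ gives equality. In the third statement, the quadratic form of $H:=G-t\mathbf 1\mathbf 1^\top$ is non-negative on the hyperplane $\mathbf 1^\top\lambda=1$. By homogeneity and continuity, $H\succeq0$. □

## 4. Numerical tractability

### 4.1. Uncertainty sets of dimension $m-1$

The main step concerns the largest dimension allowed by Lemma 3.1. Here a suitable affine rule turns a first order error into a second order one. The gain deteriorates if the worst case is close to the boundary or if the gradients are nearly degenerate. The proof shows that constant rules can take over in these situations.

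**Proposition 4.1** (Saving one dimension)**.** *Let $k=m-1\ge1$, let $K\subset\mathbb R^k$ be a convex body, and put $\vartheta:=\max\{k-1,1/2\}$. Then $K$ has an $\varepsilon$-decomposition consisting of $O(\varepsilon^{-\vartheta}\log^2(1/\varepsilon))$ functions of the form (2).*

**Proof.** *Step 1: Normal form.* Put $\gamma:=3k$. We first include the constant rules of an $\varepsilon$-net of $\partial K$, which has $O(\varepsilon^{-(k-1)})$ points. This handles, with error $O(\varepsilon)$, every $a$ for which $\min_i a_i$ has a maximizer within distance $\gamma\varepsilon$ of $\partial K$. Let $\mathcal A_0$ be the set of the remaining maps with $v_K(a)=0$. By Lemma 3.3(1), it suffices to treat these.

Fix $a\in\mathcal A_0$. By Lemma 3.1, there is a maximizer $u^*$ with $a(u^*)=0$. By (1), there is $\lambda^*\in\Lambda$ with $\lambda^{*\top}a\le0$ on $K$. Since $u^*$ is an interior point, $\lambda^{*\top}a$ vanishes identically.

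Write $\bar\lambda=(\lambda_1,\dots,\lambda_k)$ and $\kappa=2\sqrt k$. Let $B$ be the $k\times k$ matrix with rows $(\nabla a_i-\nabla a_m)^\top/\kappa$. Whenever $\mathbf 1^\top\lambda=1$, we then have
$$\lambda^\top a(u)=\kappa\,(\bar\lambda-\bar\lambda^*)^\top B\,(u-u^*).\tag{3}$$
Take a singular value decomposition $B=O_1\operatorname{diag}(s_1,\dots,s_k)O_2^\top$, where $1\ge s_1\ge\dots\ge s_k\ge0$, and put $D:=s_1\cdots s_k$.

*Step 2: Random rules.* Consider the $O(\log(1/\varepsilon))$ scales $\eta=2^j\varepsilon\le\operatorname{diam}K$, $j=0,1,\dots$. The layer
$$L_\eta:=\{z\in K\mid\operatorname{dist}(z,\partial K)\le3\gamma\eta\}$$
has volume $O(\eta)$. A *trial at scale $\eta$* draws $z$ uniformly from $L_\eta$ and, independently, $\Gamma\in\mathbb R^{k\times k}$ uniformly from the Frobenius ball of radius $k$. It returns the constant rule $z$. It also returns the rule
$$\sigma(\lambda)=z+\eta\,\Gamma\bar\lambda,$$
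provided that $\sigma(\Lambda)\subseteq K$. Trials do not depend on $a$.

For the given $a$, choose the scale with $\gamma\eta\le\operatorname{dist}(u^*,\partial K)<2\gamma\eta$. Then $L_\eta$ contains the ball of radius $\gamma\eta$ around $u^*$. We claim that, with probability $\gtrsim\varepsilon^\vartheta$, a trial at this scale returns a rule with $\psi(a)\ge-2\kappa k\varepsilon$.

*Step 3: The case $\eta D<\varepsilon$.* Put $e:=O_2^\top(z-u^*)$ and consider the box
$$|e_i|\le\min\{\eta,\varepsilon/s_i\},\qquad i=1,\dots,k,$$
where $\varepsilon/0=\infty$. The corresponding points $z$ lie in $L_\eta$. Since $|\bar\lambda-\bar\lambda^*|\le\sqrt2$ on $\Lambda$, (3) gives $\min_i a_i(z)\ge-\kappa\sqrt{2k}\,\varepsilon$ for them.

Each of the $k$ bounds is at least $\varepsilon$. If one of them equals $\eta$, their product is at least $\eta\varepsilon^{k-1}$. Otherwise their product is $\varepsilon^k/D>\eta\varepsilon^{k-1}$. The constant rule therefore succeeds with probability $\gtrsim\varepsilon^{k-1}\ge\varepsilon^\vartheta$.

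*Step 4: The case $\eta D\ge\varepsilon$.* Now put
$$C:=O_2^\top\Gamma O_1,\qquad e:=O_2^\top(z+\eta\Gamma\bar\lambda^*-u^*).$$
The map $(\Gamma,z)\mapsto(C,e)$ preserves Lebesgue measure. Consider the box
$$\tfrac12\le C_{ii}\le1,\qquad|C_{ij}|\le\tfrac1{4k}\min\Big\{1,\sqrt{s_j/s_i}\Big\}\ \ (i\ne j),\qquad|e_i|\le\sqrt{\varepsilon\eta/s_i}.\tag{4}$$
On this box, $\|\Gamma\|_F\le k$. Moreover $|e_i|\le\eta$, because $\eta s_i\ge\eta D\ge\varepsilon$. For $\lambda\in\Lambda$, it follows that
$$|\sigma(\lambda)-u^*|\le\sqrt k\,\eta+\sqrt2\,k\eta\le\gamma\eta.$$
Thus $z\in\sigma(\Lambda)\subseteq L_\eta$. Hence the whole box lies in the sample space, and $\sigma$ is returned.

For any $\lambda$ with $\mathbf 1^\top\lambda=1$, let $\nu:=\operatorname{diag}(\sqrt{s_i})\,O_1^\top(\bar\lambda-\bar\lambda^*)$. By (3) and (4),
$$\frac1\kappa\lambda^\top a(\sigma(\lambda))=\sum_i\sqrt{s_i}\,e_i\nu_i+\eta\sum_{i,j}\sqrt{\frac{s_i}{s_j}}\,C_{ij}\nu_i\nu_j\ \ge\ -\sqrt{k\varepsilon\eta}\,|\nu|+\frac\eta4|\nu|^2\ \ge\ -k\varepsilon.$$
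Lemma 3.3(3) yields $\psi_\sigma(a)\ge-\kappa k\varepsilon$.

Since $\prod_{i<j}\sqrt{s_j/s_i}\ge D^{(k-1)/2}$, the probability of (4) is
$$\gtrsim\ \eta^{-1}\,(\varepsilon\eta)^{k/2}D^{-1/2}\,D^{(k-1)/2}=\varepsilon^{k/2}(\eta D)^{k/2-1}.$$
For $k\ge2$, this is at least $\varepsilon^{k-1}$, as $\eta D\ge\varepsilon$. For $k=1$, it is $\gtrsim\varepsilon^{1/2}$, as $\eta D\le\operatorname{diam}K$. This proves the claim.

*Step 5: Union bound.* The set $\mathcal A_0$ is bounded, uniformly in $\varepsilon$, in a space of dimension $m^2$. It therefore contains an $\varepsilon$-net of size $O(\varepsilon^{-m^2})$. At every scale, perform a sufficiently large multiple of $\varepsilon^{-\vartheta}\log(1/\varepsilon)$ independent trials. With probability at least $1/2$, each element of the net has a successful trial. By the Lipschitz property in Lemma 3.3, the resulting list has error $O(\varepsilon)$ on all of $\mathcal A_0$. □

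### 4.2. Polytopal uncertainty sets

**Proof of the upper bounds in Theorem 2.2 for polytopes.** By Corollary 3.2, $\varepsilon$-nets of the faces of dimension $\min\{m-1,d\}$ give the bound on $N^{\rm sc}_m$. For $m\ge d+2$, this is also the bound claimed for $N_m$. For $m\le d+1$, apply Proposition 4.1 to each face of dimension $m-1$ and join the lists. □

### 4.3. Ellipsoidal uncertainty sets

**Proof of the upper bounds in Theorem 2.2 for ellipsoids.** Let $U$ be the unit ball. An $\varepsilon$-net of $U$ gives the bound on $N^{\rm sc}_m$ for $m\ge d+1$ and the bound on $N_m$ for $m\ge d+2$. Proposition 4.1 bounds $N_m$ for $m=d+1$.

Let $m\le d$. By Lemma 3.1, $v_U(a)$ is attained at a unit vector $u^*$. Let $Z$ be a $\sqrt\varepsilon$-net of the unit sphere with $O(\varepsilon^{-(d-1)/2})$ points. For $z\in Z$, choose a $(d-1)$-dimensional cube $K_z$ orthogonal to $z$, with centre $(1-d\varepsilon)z$ and side length $2\sqrt\varepsilon$.

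For $d\varepsilon\le1$ we have $(1-d\varepsilon)^2+(d-1)\varepsilon\le1$, so $K_z\subset U$. Every unit vector within $\sqrt\varepsilon$ of $z$ is within $d\varepsilon$ of $K_z$. Consequently,
$$v_U-d\varepsilon\le\max_{z\in Z}v_{K_z}\le v_U.$$
By scaling, a $\sqrt\varepsilon$-decomposition for $[-1,1]^{d-1}$ yields an $\varepsilon$-decomposition for $K_z$. According to Section 4.2, each cube needs $O(\varepsilon^{-(m-1)/2})$ scenarios or, if $m\ge3$, $O(\varepsilon^{-(m-2)/2}\log^2(1/\varepsilon))$ functions (2). Multiplying by $|Z|$ gives the claimed bounds.

It remains to bound $N_2$, for which we use rules that follow the sphere. Write $\lambda=(\tau,1-\tau)$, let $\tau^*$ be optimal in (1), and put $\mu:=\tau-\tau^*$. Let $b$ be the component of $\nabla a_1-\nabla a_2$ orthogonal to $u^*$, so that $|b|\le2$.

As $u^*$ maximizes $\lambda^{*\top}a$ over $U$, the gradient of this function is a multiple of $u^*$. Hence $\nabla(\lambda^\top a)=\rho u^*+\mu b$ with $|\rho|\le1$. Together with $\lambda^\top a(u^*)\ge v_U(a)$, this gives, for all unit vectors $u$,
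$$\lambda^\top a(u)\ge v_U(a)-\tfrac12|u-u^*|^2+\mu\langle b,u\rangle.\tag{5}$$
If $|b|\le\sqrt\varepsilon$, the constant rule given by the point of $Z$ nearest to $u^*$ has error at most $3\varepsilon/2$.

For the other case, fix a set $W$ of $O(\log(1/\varepsilon))$ vectors of norm at most $3$ such that each $b$ with $\sqrt\varepsilon\le|b|\le2$ has some $p\in W$ with $|p-b|\le|b|/2$. A bounded number of points per dyadic shell suffices. We include all rules
$$\sigma(\tau)=\frac{z+\tau h}{|z+\tau h|},\qquad z\in Z,\quad h=p/100,\quad p\in W.$$
Given $b$, choose $p$ as above. Then $\langle b,h\rangle\ge|b|^2/200$ and $|h|\le3|b|/200\le1/8$. By continuity, there is $t\in[7/8,9/8]$ such that $tu^*-\tau^*h$ is a unit vector. Choose $z\in Z$ within $\sqrt\varepsilon$ of it. Then
$$z+\tau h=tu^*+e+\mu h,\qquad|e|\le\sqrt\varepsilon,\qquad\tfrac78\le|z+\tau h|\le\tfrac98.$$
In particular, $|\sigma(\tau)-u^*|\le2|e+\mu h|/t\le3(\sqrt\varepsilon+|\mu||h|)$. With $r:=|\mu||b|$, we obtain
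$$\tfrac12|\sigma(\tau)-u^*|^2\le9\varepsilon+\frac{21r^2}{10^4},\qquad\mu\langle b,\sigma(\tau)\rangle\ge\frac{r^2}{225}-2r\sqrt\varepsilon.$$
By (5),
$$\lambda^\top a(\sigma(\tau))\ge v_U(a)-9\varepsilon-2r\sqrt\varepsilon+\frac{r^2}{500}\ge v_U(a)-509\varepsilon.$$
Thus $O(\varepsilon^{-(d-1)/2}\log(1/\varepsilon))$ functions $\varphi_\sigma$ suffice. □

### 4.4. Lower bounds

We use the midpoint argument of Lubin, Zadik, and Vielma (2017) in the following form.

**Lemma 4.2.** *Suppose that $a^1,\dots,a^N\in\mathcal A$ satisfy $v_U(a^j)\ge0$ for all $j$ and $v_U((a^j+a^l)/2)<-\varepsilon$ for $j\ne l$. Then $N_m(U,\varepsilon)\ge N$.*

**Proof.** For each $j$, some function of an $\varepsilon$-decomposition is at least $-\varepsilon$ at $a^j$. If the same function served $a^j$ and $a^l$, concavity would give $v_U((a^j+a^l)/2)\ge-\varepsilon$. □

We will need many points whose differences stay away from the zeros of an indefinite quadratic form.

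**Lemma 4.3** (A separated point set)**.** *For integers $k,T\ge1$, there is a set $P\subset\mathbb R^k\times\mathbb R^k$ of $T^{2k}$ points $p=(w_p,b_p)$ with $|w_p|,|b_p|\le1/2$ and*
$$|\langle w_p-w_{p'},\,b_p-b_{p'}\rangle|\ge\frac1{588k^2T^2}\qquad\text{for }p\ne p'.$$

**Proof.** Let $\xi\mapsto\xi^\dagger$ be the automorphism of $\mathbb Z[\sqrt2]$ which maps $\sqrt2$ to $-\sqrt2$. The set
$$\Xi:=\{\lfloor j\sqrt2\rfloor+j\sqrt2\mid j=0,\dots,T-1\}$$
lies in $[0,3T]$, and its conjugates lie in $(-1,0]$. For $s,t\in\Xi^k$, put
$$w=\frac{s+2^{1/4}t}{14\sqrt k\,T},\qquad b=\frac{s-2^{1/4}t}{14\sqrt k\,T}.$$
Both vectors have norm at most $1/2$. For two distinct pairs $(s,t)$ with difference $(\Delta s,\Delta t)$, the inner product in question is $q/(196kT^2)$, where
$$q=\sum_i(\Delta s_i)^2-\sqrt2\sum_i(\Delta t_i)^2\in\mathbb Z[\sqrt2].$$
Its conjugate
$$q^\dagger=\sum_i(\Delta s_i^\dagger)^2+\sqrt2\sum_i(\Delta t_i^\dagger)^2$$
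lies in $(0,3k)$. Thus $qq^\dagger$ is a non-zero integer, and $|q|\ge1/(3k)$. □

For the rest of Section 4, we assume that $U$ contains the unit ball, with equality in the ellipsoidal case. We write $w$ for the first $k$ coordinates of $u$. If fewer than $m$ components of a map are specified, the others are copies of the first.

**Proof of the lower bounds in Theorem 2.2.** *Polytopes with $m\ge3$, and ellipsoids with $m\ge d+2$.* Let $k=\min\{m-2,d\}$. For $p\in P$, define $a^p$ by the $k+2$ components
$$a^p_i(u)=(w-w_p)_i\quad(i=1,\dots,k),\qquad a^p_\pm(u)=\langle\pm b_p-\mathbf 1,\,w-w_p\rangle.$$
They vanish at $(w_p,0)\in U$, so $v_U(a^p)\ge0$.

For $p,p'\in P$, let bars denote averages and let $\Delta$ denote differences. Then $\bar a_i=(w-\bar w)_i$ and
$$\bar a_\pm=\langle\pm\bar b-\mathbf 1,\,w-\bar w\rangle\mp\tfrac14\langle\Delta w,\Delta b\rangle.$$
Therefore
$$\bar a_\pm+\sum_{i=1}^k(1\mp\bar b_i)\,\bar a_i=\mp\tfrac14\langle\Delta w,\Delta b\rangle.$$
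The coefficients on the left are non-negative and sum to at most $2k+1$. Choosing the sign for which the right hand side is non-positive, we obtain
$$\min\bar a(u)\le-\frac{|\langle\Delta w,\Delta b\rangle|}{8k+4}\qquad\text{for all }u,\tag{6}$$
where the minimum is over all components. Lemmas 4.2 and 4.3, with $T$ a small multiple of $\varepsilon^{-1/2}$, give $N_m\gtrsim T^{2k}\gtrsim\varepsilon^{-k}$.

*Polytopes with $m=2$.* Take $k=1$, omit $a^p_-$, and use the $T$ points $w_p=b_p=j/(2T)$, $j=1,\dots,T$. Since $\Delta w\,\Delta b\ge1/(4T^2)$ is positive, (6) remains valid. Hence $N_2\gtrsim\varepsilon^{-1/2}$.

*Ellipsoids with $2\le m\le d+1$.* Let $k=m-2$. If $k=0$, let $P$ consist of one element, with $a^p=0$. For each $p\in P$, the unit vectors whose first $k$ coordinates equal $w_p$ form a sphere of dimension $d-1-k$ and radius at least $\sqrt3/2$. Choose $\gtrsim T^{d-1-k}$ points $z$ on it at mutual distance at least $1/T$, and put
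$$a^{p,z}(u):=a^p(u)+(\langle z,u\rangle-1)\mathbf 1.$$
This map vanishes at $z$. In the average of two such maps, the added term is at most $|\bar z|-1\le-|\Delta z|^2/8$ on $U$. Together with (6), the value of $v_U$ at the average of any two distinct maps is at most $-cT^{-2}$, for a constant $c>0$. Thus $N_m\gtrsim T^{d-1+k}\gtrsim\varepsilon^{-(d-1+k)/2}$.

*Scenario functions.* Let $k=\min\{m-1,d\}$. For $|w_0|\le1/2$, consider the map with components $(w-w_0)_i$, $i=1,\dots,k$, and $-\mathbf 1^\top(w-w_0)$. Its value $v_U$ is $0$, and its smallest component is at most $-\|w-w_0\|_\infty/k$. A scenario can serve this map only if $\|w-w_0\|_\infty\le k\varepsilon$. Letting $w_0$ run through a grid of spacing $3k\varepsilon$ gives $N^{\rm sc}_m\gtrsim\varepsilon^{-k}$.

For the ball with $k<d$, choose in addition a $3\sqrt\varepsilon$-separated set of $\gtrsim\varepsilon^{-(d-1-k)/2}$ unit vectors $z$ above each grid point, and add $\langle z,u\rangle-1$ to all components. This term is at most $-|u-z|^2/2$ on $U$, so a serving scenario must also be within $\sqrt{2\varepsilon}$ of $z$. No scenario serves two of these maps, and hence $N^{\rm sc}_m\gtrsim\varepsilon^{-(d-1+k)/2}$. □

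### 4.5. Adaptive methods and exact evaluation

An *adaptive method* knows $f$, $U$ and $x$. It accesses the convex set $X$ by successively asking for a maximizer over $X$ of a concave, upper semicontinuous function of its choice.

**Proposition 4.4** (Adaptive methods)**.** *Let $U$ be a convex body, $m\ge2$ and $k=\min\{m-1,d\}$. Every deterministic adaptive method which approximates $Q_0(x,U)$ up to $\varepsilon$ on all convex instances needs $\gtrsim\varepsilon^{-k/2}$ queries in the worst case.*

For polytopes with $m=2$, or with $m=3$ and $d\ge2$, this matches the exponent $\theta$.

**Proof.** For $y=(\xi,\zeta)\in\mathbb R^k\times\mathbb R$ with $|\xi|\le1/2$, put $\delta(y):=|\xi|^2-\zeta$ and
$$g^y_i(u)=w_i-\xi_i\quad(i\le k),\qquad g^y_{k+1}(u)=\langle\xi,w\rangle-\mathbf 1^\top(w-\xi)-\zeta.$$
Then $g^y_{k+1}+\sum_{i\le k}(1-\xi_i)g^y_i=\delta(y)$. Hence $v_U(g^y)\le0$ if $\delta(y)\le0$. If $\delta(y)>0$, the choice $w=\xi+t\mathbf 1$ shows that
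$$v_U(g^y)\ge t:=\min\Big\{\frac{\delta(y)}{2k+1},\frac1{2\sqrt k}\Big\}.$$
For a compact convex set $Y$ of such points, let
$$X=\{s(1,y)\mid0\le s\le1,\ y\in Y\},\qquad f(s(1,y),u)=-s\,g^y(u),\qquad x=0.\tag{7}$$
Since $g^y$ is affine in $y$, the objectives are linear in the decision. Moreover, $Q_0(x,U)=\max\{0,\max_{y\in Y}v_U(g^y)\}$.

Fix a smooth function $\beta\ge0$ supported in the unit ball, with $\beta(0)>0$ and $\nabla^2\beta\preceq2I$. Inside $\{|\xi|\le1/2\}$, choose $N\gtrsim r^{-k}$ disjoint closed balls of radius $r$ with centres $\xi^j$. Put $\beta_0=0$ and $\beta_j(\xi)=r^2\beta((\xi-\xi^j)/r)$. Let $X_j$ arise through (7) from the convex set
$$Y_j=\{(\xi,\zeta)\mid|\xi|\le1/2,\ |\xi|^2-\beta_j(\xi)\le\zeta\le1\}.$$
If $r$ is a sufficiently large multiple of $\sqrt\varepsilon$, the regret is $0$ for $X_0$ and exceeds $2\varepsilon$ for $X_1,\dots,X_N$.

For distinct $j,l\ge1$, the function $|\xi|^2-\beta_j-\beta_l$ is convex. A segment from $Y_j\setminus Y_0$ to $Y_l\setminus Y_0$ lies in its epigraph and passes over a point outside both balls, so it meets $Y_0$. Consequently, every segment from $X_j\setminus X_0$ to $X_l\setminus X_0$ meets $X_0$. A concave function can therefore exceed its maximum over $X_0$ on at most one $X_j$.

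Answer all queries according to $X_0$. After fewer than $N$ queries, the answers are still valid for some $X_j$ with $j\ge1$, and no output is correct for both instances. □

The same construction shows that an exact polynomial substitute for the vertex property should not be expected.

**Corollary 4.5** (One uncertain parameter)**.** *For biobjective linear programs whose objectives depend affinely on $u\in[-1,1]$, it is coNP-hard to decide whether a given decision is weakly efficient in every scenario.*

**Proof.** Minimizing $\zeta-\xi^2$ over a rational polytope $Y$ given by inequalities, where $\xi$ and $\zeta$ are two of the variables, is NP-hard (Pardalos & Vavasis, 1991; Matsui, 1996). The minimum is attained at a vertex and has polynomial encoding length, so the version with a strict threshold is NP-hard as well. By shifting $\zeta$ and replacing $(\xi,\zeta)$ by $(\xi/L,\zeta/L^2)$, we may assume that the threshold is $0$ and that $|\xi|\le1/2$. Apply (7) with $k=1$, where the other variables do not enter $g^y$. Then $Q_0(x,U)>0$ exactly if the minimum is negative. □

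## 5. Connection to existing approaches

### 5.1. Regret and efficiency in all scenarios

The closest work is Groetzner and Werner (2022). Becker, Halffmann, and Schöbel (2026) treat the reduction to vertices and the passage to convex hulls for scalar absolute and relative regret. Both rely on the convexity or quasiconvexity of the regret in $u$, which is lost when the comparison is with the non-dominated set. To our knowledge, the number of subproblems needed in this case has not been studied before.

The quantity $Q_0$ has familiar ingredients. For a single scenario, it corresponds to the Pareto regret used for multiobjective bandits by Drugan and Nowé (2013). Decisions which are efficient in all scenarios are called necessarily efficient or highly robust efficient, see Bitran (1980), Ide and Schöbel (2016) and Dranichak and Wiecek (2019). Hladík (2012) proves that testing necessary efficiency is coNP-hard for interval coefficients, where the number of uncertain parameters is unbounded. Corollary 4.5 concerns weak efficiency and needs only one parameter.

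### 5.2. Techniques from robust and global optimization

Affine decision rules are a standard tool of adjustable robust optimization (Ben-Tal, Goryashko, Guslitzer, & Nemirovski, 2004). Zhen, Marandi, de Moor, den Hertog, and Vandenberghe (2022) apply them to bilinear programs. In those works the rule is optimized for the given instance, whereas Proposition 4.1 provides one list of rules for all instances. Condition (2) is the classical sufficient condition for copositivity, cf. Diananda (1962).

Vavasis (1992) approximates quadratic programs with $k$ negative eigenvalues by $O(\varepsilon^{-k/2})$ convex programs. A piecewise linear approximation of a single product needs of the order of $1/\varepsilon$ triangles, see Burlacu, Hager, and Hildebrand (2026) for the optimal constant. These results concern explicit quadratic functions, while $v_U$ is the value of a game.

Finally, $\Xi$ in Lemma 4.3 is a piece of a model set in the sense of Meyer (1972). Indefinite forms with a definite conjugate are a classical device in the theory of arithmetic groups, cf. Borel (1963).

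## 6. An illustrative example

Consider two parallel routes $x$ and $y$, evaluated by cost and weather exposure. Let $U=[-1,1]$, $|u_0|<1/2$, and
$$f(x,u)=(4,4),\qquad f(y,u)=\big(3+2(u-u_0),\ 3-2(u-u_0)\big),$$
where we omit the normalization of Section 1.2. Route $x$ is efficient at both vertices of $U$. At $u_0$, however, route $y$ is better by $1$ in both objectives, and $Q_0(x,U)=1$.

Suppose that $u_0$ is not known and that $z\in[-1/2,1/2]$ is used instead. The scenario function at $z$ assigns to $y$ the value $1-2|z-u_0|$.

Now assign the scenario $z-1/2$ to the first objective and $z+1/2$ to the second. With $t=\lambda_2-\lambda_1$, the resulting rule is $\sigma(\lambda)=z+t/2$, and
$$\lambda^\top a^y(\sigma(\lambda))=1+2t(z-u_0)+t^2.$$
By Lemma 3.3, $\psi_\sigma(a^y)=1-(z-u_0)^2$. The error is thus quadratic instead of linear. To reach accuracy $10^{-4}$ for all $|u_0|<1/2$, one needs $10{,}000$ scenarios, while $50$ such pairs suffice.

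## 7. Conclusion and outlook

For affine uncertainty in a polytope or an ellipsoid, we have determined how many convex subproblems, fixed in advance, are needed to evaluate regret against the non-dominated set, up to a factor $O(\log^2(1/\varepsilon))$. Individual scenarios are optimal in order if $m\ge d+2$. For $2\le m\le d+1$, letting the scenario depend on the weight improves the exponent.

Three questions remain open. First, we do not know whether any logarithmic factor is necessary. Second, Proposition 4.4 matches Theorem 2.2 only in some cases, and adaptive methods may do better in the others. Third, $Q_\alpha(x,U)$ is in general not convex in $x$, so its minimization needs further ideas.
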